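# On the Monotone Correlation of a Bijection

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $Y$ is a one-to-one function of $X$, the maximal correlation of $X$ and $Y$ equals one. Their concordant monotone correlation (CMC), which uses only increasing functions of the two variables, may nevertheless be small. We ask how small it can be when $X$ and $Y$ are uniform on $\{0,1\}^n$ with the coordinatewise order. For every bijection, we find increasing functions of $X$ and of $Y$ whose correlation is at least $(1+\sqrt{2/\pi}-o(1))/\sqrt n$ in absolute value. For almost every bijection this is the value of the CMC, constant included. The optimal functions are asymptotically unique: up to scaling, each is the standardized Hamming weight plus the majority function. For increasing events, the smallest achievable worst-case deviation from independence is asymptotically half the measure of the middle layer. The results extend to every grid $\{0,\dots,k-1\}^n$.

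## 1 Introduction

Many measures of dependence are obtained by maximizing the Pearson correlation of $f(X)$ and $g(Y)$ over a class of functions. Allowing all functions gives the maximal correlation. Allowing only non-decreasing functions gives the *concordant monotone correlation* of Kimeldorf, May and Sampson [9],
$$\rho_r(X;Y)=\max_{f,g\text{ non-decreasing}}\frac{\operatorname{Cov}(f(X),g(Y))}{\sqrt{\operatorname{Var}f(X)\,\operatorname{Var}g(Y)}} .$$

Etesami and Gohari [4] extend this measure to partially ordered sets and prove that its positive part tensorizes. Two of their examples concern a point $X$ of a grid and its image $Y=\tau(X)$ under a bijection. Reflecting all coordinates gives a case of the FKG inequality. Shifting all coordinates cyclically gives their combinatorial application. Maximal correlation is blind to both, since it equals one for every bijection.

We study the extremal problem behind these examples: *how close to independent can a bijection make $X$ and $\tau(X)$ appear to monotone functions?* Let $X$ be uniform on $\{0,\dots,k-1\}^n$. Write $\rho_c(\tau)=\rho_r(X;\tau(X))$, and let $\rho_d(\tau)$ be the CMC with the order on $\tau(X)$ reversed. We wish to minimize
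$$\rho^*(\tau)=\max(\rho_c(\tau),\rho_d(\tau)).$$
Three observations put the problem in context.

1. Both terms are needed. The reflection has $\rho_c\le0$ but $\rho_d=1$. On the other hand, $\rho^*(\tau)>0$ always. Otherwise all increasing functions of $X$ and $\tau(X)$ would be uncorrelated, and since increasing functions span all functions, the two variables would be independent.

2. Applying one permutation to each coordinate does not help. By tensorization, $\rho^*$ is then independent of $n$.

3. On a chain with $N$ points, the corresponding problem for events is the discrepancy of a permutation. A random permutation gives order $N^{-1/2}$, while the van der Corput permutation gives $O(\log N/N)$. So on a chain, a random permutation is far from optimal.

On the grid the answer has a different form. For fixed $k\geq2$ and $n\to\infty$,
$$\min_\tau\rho^*(\tau)=\Big(1+\sqrt{\tfrac2\pi}+o(1)\Big)\sqrt{\frac{3}{(k^2-1)\,n}},\tag{1}$$
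and almost every bijection attains this value.

We have not found this question in the literature. Kimeldorf and Sampson [10] observed that bijectively related real variables can converge in law to an independent pair. For a total order, Cao and Bickel [3] study a sample correlation under independence in which one of the two monotone functions is optimized. On the cube, Kleitman's count of increasing sets [11] and a union bound give an upper bound $O(n^{-1/4})$ for events. This has the wrong order, and it gives no bound on the CMC itself (see Example 2).

Our lower bound uses the familiar fact that a monotone function can be varied freely along an antichain; compare [2, 6]. Our upper bound uses the container method of Kleitman and Winston [12] and Sapozhenko [14]. We apply it in two rounds, as Balogh, Treglown and Wagner [1] do for antichains of the cube; see [5] for grids. We need a version in which the uncertainty left about an increasing set is bounded, with the sharp constant, by the boundary of that particular set.

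The contributions of this paper are the following.

(a) We prove a lower bound on $\rho_c+\rho_d$ for every bijection (Theorem 1).

(b) We show that a random bijection meets it, which proves (1). We also identify the optimal functions and solve the same problem for increasing events (Theorem 2).

(c) We derive (b) from a correlation inequality that holds for all pairs of increasing functions at once (Theorem 3).

(d) We find the block length needed to make the monotone correlation at most $\varepsilon$ on arbitrarily long strings (Section 4).

## 2 Bounds on the CMC of a bijection

### 2.1 CMC for bijections of a grid

Fix $k\ge2$, and let $Q=\{0,\dots,k-1\}^n$ carry the coordinatewise order and the uniform measure $\mu$. Put $N=k^n$. Expectations and norms $\|f\|_p$ of functions on $Q$ refer to $\mu$. Throughout, $n$ is large, and implicit constants depend only on $k$ unless stated otherwise.

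*Increasing* means non-decreasing, and *monotone* means increasing or decreasing. An *up-set* is a set with an increasing indicator. We take $\operatorname{sgn}0=1$.

For $X\sim\mu$, write $\operatorname{Cov}_\tau(f,g)=\operatorname{Cov}(f(X),g(\tau X))$, and define $\operatorname{Corr}_\tau$ in the same way. Thus $\rho_c$ and $-\rho_d$ are the maximum and the minimum of $\operatorname{Corr}_\tau(f,g)$ over non-constant increasing $f,g$. Likewise, let $\Delta_c$ and $-\Delta_d$ be the maximum and the minimum of
$$\mu(A\cap\tau^{-1}B)-\mu(A)\mu(B)$$
over up-sets $A,B$. Finally, put
$$\sigma^2=\frac{k^2-1}{12},\qquad \delta=\frac1{\sigma\sqrt n},\qquad Z(x)=\delta\sum_{i=1}^n\Big(x_i-\frac{k-1}2\Big),\qquad a=\sqrt{\frac2\pi}.$$
The variable $Z$ is symmetric, has variance one and a bounded fourth moment, and converges in law to a standard normal variable $G$. In particular, $\mathbb E|Z|\to\mathbb E|G|=a$. For the cube, $\delta=2/\sqrt n$.

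**Example 1.** If $x<y$, then $Z(y)\ge Z(x)+\delta$. Hence $x\mapsto F(Z(x)+\frac\delta2 s(x))$ is increasing for every increasing $F:\mathbb R\to\mathbb R$ and *every* $s:Q\to[-1,1]$.

**Example 2.** If $\tau$ fixes the top point of $Q$, the indicator of that point gives $\rho_c(\tau)=1$. Any bijection can be made to fix the top point by changing at most two values, which changes $\Delta_c$ and $\Delta_d$ by $O(1/N)$. So bounds on $\Delta_c$ and $\Delta_d$ alone do not control the CMC.

### 2.2 A lower bound for every bijection

**Theorem 1.** *Uniformly over all bijections $\tau$ of $Q$,*
$$\rho_c(\tau)+\rho_d(\tau)\ge(1+a-o(1))\,\delta,\qquad \Delta_c(\tau)+\Delta_d(\tau)\ge\Big(\frac a2-o(1)\Big)\delta .$$

*Proof.* It suffices to prove each inequality along sequences of bijections for which its left side tends to zero.

In the first case, all correlations of increasing functions lie in an interval of length $\rho_c+\rho_d=o(1)$. This interval contains a number of modulus $1/(N-1)$. To see this, let $f$ indicate the top point. Let $g=f$ if $\tau$ moves that point, and otherwise let $g$ indicate the complement of the bottom point. In the second case, $\Delta_c,\Delta_d\ge0$, because the empty set is an up-set.

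In both cases, therefore, all covariances of up-sets tend to zero. Write $Z=Z(X)$ and $Z'=Z(\tau X)$. Using the up-sets $\{Z>s\}$, we conclude that $(Z,Z')$ converges in law to a pair of independent standard normal variables.

Fix an odd, increasing, non-constant $C^2$ function $F$ with $F,F',F''$ bounded. In this proof, constants may depend on $F$. For $\theta=\pm1$, define
$$f_\theta(x)=F\Big(Z(x)+\frac{\theta\delta}2\operatorname{sgn}F(Z(\tau x))\Big),\qquad g_\theta(y)=F\Big(Z(y)+\frac{\theta\delta}2\operatorname{sgn}F(Z(\tau^{-1}y))\Big).$$
These functions are increasing by Example 1. Since $\mathbb EF(Z)=0$, their means are $O(\delta)$. Taylor's formula gives
$$\operatorname{Cov}_\tau(f_\theta,g_\theta)=b_n+\frac{\theta\delta}2\,\mathbb E\big[F'(Z)|F(Z')|+F'(Z')|F(Z)|\big]+O(\delta^2),$$
where $b_n=\mathbb E[F(Z)F(Z')]\to0$. By weak convergence and Gaussian integration by parts, the expectation in the middle term tends to
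$$J(F)=2\,\mathbb E[GF(G)]\;\mathbb E|F(G)|.$$

All four functions have variance $\mathbb EF(Z)^2+O(\delta)$. Hence $b_n$ contributes only $O(|b_n|\delta)=o(\delta)$ to the difference of the two correlations, and
$$\rho_c+\rho_d\ge\operatorname{Corr}_\tau(f_1,g_1)-\operatorname{Corr}_\tau(f_{-1},g_{-1})=\Big(\frac{J(F)}{\mathbb EF(G)^2}+o(1)\Big)\delta .$$
Take $F(z)=j\tanh(z/j)+\tanh(jz)$. As $j\to\infty$, we have $F(G)\to G+\operatorname{sgn}G$ in $L^2$. The ratio then tends to $2(1+a)^2/(2+2a)=1+a$, which proves the first inequality.

For the second, take $F(z)=\tanh(jz)$. Then $(1+f_\theta)/2$ and $(1+g_\theta)/2$ are averages of indicators of up-sets. By bilinearity,
$$4(\Delta_c+\Delta_d)\ge\operatorname{Cov}_\tau(f_1,g_1)-\operatorname{Cov}_\tau(f_{-1},g_{-1})=(J(F)+o(1))\delta .$$
Finally, $J(F)\to2a$ as $j\to\infty$. ∎

### 2.3 The value for almost every bijection

**Theorem 2.** *Let $\tau$ be a uniformly random bijection of $Q$. With probability $1-o(1)$, the following hold.*

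*(i) Both $\rho_c(\tau)$ and $\rho_d(\tau)$ equal $\big(\frac{1+a}2+o(1)\big)\delta$. Both $\Delta_c(\tau)$ and $\Delta_d(\tau)$ equal $\big(\frac a4+o(1)\big)\delta$.*

*(ii) Suppose that increasing functions $f,g$ of mean zero and variance one satisfy $|\operatorname{Cov}_\tau(f,g)|\ge\big(\frac{1+a}2-o(1)\big)\delta$. Then both are within $o(1)$ in $L^2$ of*
$$\frac{Z+\operatorname{sgn}Z}{\sqrt{2+2a}} .$$

Theorems 1 and 2 together give (1). They also give
$$\min_\tau\max(\Delta_c,\Delta_d)=\Big(\frac a4+o(1)\Big)\delta .$$
By the local limit theorem, this is asymptotically half the measure of the largest level set of $Z$. For the cube it equals $(1+o(1))/\sqrt{2\pi n}$.

*Proof.* For functions of mean zero, let
$$\Phi(f,g)=\mathbb E|f|\;\mathbb E[Zg]+\mathbb E|g|\;\mathbb E[Zf].$$
Theorem 3 below shows that, with probability $1-o(1)$, all increasing $f,g$ of mean zero satisfy
$$|\operatorname{Cov}_\tau(f,g)|\le\frac\delta2\Big(\Phi(f,g)+O\Big(\frac1{\log n}\Big)\|f\|_2\|g\|_2\Big).\tag{2}$$

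Suppose that $\|f\|_2=\|g\|_2=1$. By the FKG inequality, $\mathbb E[Zf]\ge0$. Write $(\mathbb E|f|,\mathbb E[Zf])=\nu(f)(\alpha,\beta)$ with $\alpha,\beta\ge0$ and $\alpha^2+\beta^2=1$. With $s=\operatorname{sgn}f$,
$$\nu(f)=\mathbb E[f(\alpha s+\beta Z)]\le\|\alpha s+\beta Z\|_2=\sqrt{1+2\alpha\beta\,\mathbb E[sZ]}\le\sqrt{1+\mathbb E|Z|}.\tag{3}$$
By Cauchy–Schwarz, $\Phi(f,g)\le\nu(f)\nu(g)\le1+a+o(1)$. Thus $\rho_c,\rho_d\le(\frac{1+a}2+o(1))\delta$.

For an up-set $A$, the function $f=1_A-\mu(A)$ has $\mathbb E|f|\le\frac12$ and $0\le\mathbb E[Zf]\le\frac12\mathbb E|Z|$. So (2) also gives $\Delta_c,\Delta_d\le(\frac a4+o(1))\delta$. Subtracting these upper bounds from the inequalities of Theorem 1 gives the matching lower bounds. This proves (i).

Under the hypothesis of (ii), both inequalities in (3) are equalities up to $o(1)$. The second forces $\alpha,\beta\to1/\sqrt2$ and $\mathbb E[sZ]\to a$. The first then gives
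$$\Big\|f-\frac{s+Z}{\sqrt{2+2a}}\Big\|_2\to0 .$$
Moreover, $2\,\mathbb E[|Z|1_{\{s\ne\operatorname{sgn}Z\}}]=\mathbb E|Z|-\mathbb E[sZ]\to0$. Since the limit law of $Z$ has no atom at zero, $\mu(s\neq\operatorname{sgn}Z)\to0$. The same argument applies to $g$. ∎

## 3 A correlation inequality for random bijections

There are too many up-sets for a direct union bound. We will instead place each one between two members of a much smaller family. This handles bounded functions. The obstruction in Example 2 requires a separate estimate for functions with small support.

**Theorem 3.** *For a uniformly random bijection $\tau$ of $Q$, with probability $1-o(1)$, inequality (2) holds for all increasing functions $f,g$ of mean zero.*

*Proof.* We use two lemmas, whose proofs follow this one.

**Lemma 1.** *There is a family $\mathcal F$ of subsets of $Q$, closed under complements, with $\log|\mathcal F|=O(Nn^{-4/3}\log n)$ and the following property. For every up-set $A$, there are $\underline A,\overline A\in\mathcal F$ such that $\underline A\subseteq A\subseteq\overline A$ and*
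$$\mu(\overline A\setminus\underline A)\le\delta\,\mathbb E[Z1_A]+O(n^{-2/3}).$$

**Lemma 2.** *With probability $1-o(1)$, all non-negative monotone functions $\varphi,\psi$ with $\|\varphi\|_2,\|\psi\|_2\le1$ satisfy*
$$|\operatorname{Cov}_\tau(\varphi,\psi)|\le O\Big(\frac{\log n}{\sqrt n}\Big)\big(\mu(\varphi\ne0)\,\mu(\psi\ne0)\big)^{1/4}+\frac1n .$$

Let $r$ be the reflection $r(y)_i=k-1-y_i$. The bijection $r\circ\tau$ is also uniform. The function $\tilde g=-g\circ r$ is increasing, and
$$\Phi(f,\tilde g)=\Phi(f,g),\qquad \operatorname{Cov}_{r\circ\tau}(f,\tilde g)=-\operatorname{Cov}_\tau(f,g).$$
It therefore suffices to prove (2) without the absolute value.

Put $\eta=n^{-2/3}\log n$. For fixed sets $A,B$, the number $|A\cap\tau^{-1}B|$ is hypergeometric. By Hoeffding's inequality [7], the bound
$$|\mu(A\cap\tau^{-1}B)-\mu(A)\mu(B)|\le\eta\tag{4}$$
fails with probability at most $2e^{-2\eta^2N}$. Since $\log|\mathcal F|=o(\eta^2N)$, with probability $1-o(1)$ it holds for all $A,B\in\mathcal F$. Fix a bijection with this property that also satisfies the conclusion of Lemma 2.

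*Bounded functions.* Suppose first that $f,g$ are increasing, have mean zero, and are bounded in absolute value by $K$. Let $A_s=\{f>s\}$. The positive and negative parts of $f$ are
$$f^+=\int_0^K1_{A_s}\,ds,\qquad f^-=\int_{-K}^01_{Q\setminus A_s}\,ds .$$
Replacing $A_s$ by $\underline{A_s}$ or $\overline{A_s}$ in these integrals gives non-negative functions with
$$f_2\le f^+\le f_1,\qquad f_4\le f^-\le f_3 .$$

Let $p=\mathbb Ef^+=\mathbb Ef^-=\frac12\mathbb E|f|$. Write the means of $f_1,f_2,f_3,f_4$ as $p+u_1$, $p-u_2$, $p+u_3$, $p-u_4$, where all $u_i\ge0$. We have $\int_{-K}^K1_{A_s}ds=f+K$ and $\mathbb EZ=0$, so Lemma 1 gives
$$u:=\sum_{i=1}^4u_i=\int_{-K}^K\mu(\overline{A_s}\setminus\underline{A_s})\,ds\le\delta\,\mathbb E[Zf]+O(Kn^{-2/3}).$$
Define $g_i,q,v_i,v$ from $g$ in the same way.

For all $x$ and $y$,
$$f(x)g(y)\le f_1(x)g_1(y)+f_3(x)g_3(y)-f_2(x)g_4(y)-f_4(x)g_2(y).$$
Integrating (4) gives $|\operatorname{Cov}_\tau(f_i,g_j)|\le K^2\eta$ for all $i,j$. Hence
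$$\begin{aligned}\operatorname{Cov}_\tau(f,g)&\le(p+u_1)(q+v_1)+(p+u_3)(q+v_3)\\&\qquad-(p-u_2)(q-v_4)-(p-u_4)(q-v_2)+4K^2\eta\\&\le pv+qu+uv+4K^2\eta\\&\le\frac\delta2\,\Phi(f,g)+O(K^2\eta).\end{aligned}\tag{5}$$
The last step uses $p,q\le K$ and $u,v=O(K/\sqrt n)$.

*General functions.* By homogeneity, assume that $\|f\|_2=\|g\|_2=1$. Let $K=(\log n)^4$, and let $f_K,g_K$ be the truncations of $f,g$ to $[-K,K]$. Then
$$f-f_K=(f-K)^+-(-f-K)^+ .$$
Both terms on the right are non-negative and monotone, have norm at most one, and have support of measure at most $K^{-2}$. The same holds for $g-g_K$. Split $g$ and $f_K$ into positive and negative parts. Eight applications of Lemma 2 give
$$\operatorname{Cov}_\tau(f-f_K,g)+\operatorname{Cov}_\tau(f_K,g-g_K)=O\Big(\frac{\log n}{\sqrt{nK}}+\frac1n\Big)=O\Big(\frac\delta{\log n}\Big).$$
The left side equals $\operatorname{Cov}_\tau(f,g)-\operatorname{Cov}_\tau(f_K,g_K)$.

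Next, $\mathbb E|f-f_K|\le1/K$, and Hölder's inequality gives $|\mathbb E[Z(f-f_K)]|\le\|Z\|_4K^{-1/2}$. The same estimates hold for $g$. Consequently,
$$\Phi(f_K-\mathbb Ef_K,\;g_K-\mathbb Eg_K)=\Phi(f,g)+O(K^{-1/2}).$$
Apply (5) to these centered functions, which are bounded by $2K$. Since $K^2\eta=o(\delta/\log n)$, inequality (2) follows. ∎

*Proof of Lemma 1.* An *edge* is a pair $(x,x+e_i)$ of points of $Q$. Give it the weight $w(x_i)$, where
$$w(j)=\tfrac12(j+1)(k-1-j).$$
Every edge has weight at least $\frac12$, and
$$w(-1)=w(k-1)=0,\qquad w(j-1)-w(j)=j-\frac{k-1}2,\qquad\frac1k\sum_{j=0}^{k-1}w(j)=\sigma^2 .$$

Call an edge a *boundary edge* of the up-set $A$ if its upper end is in $A$ and its lower end is not. Summing $w(x_i)(1_A(x+e_i)-1_A(x))$ over all edges shows that the total weight of the boundary edges is
$$\sum_{x\in A}\sum_{i=1}^n\big(w(x_i-1)-w(x_i)\big)=N\sigma\sqrt n\;\mathbb E[Z1_A].\tag{6}$$
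In particular, there are $O(N\sqrt n)$ boundary edges.

Call $x$ *typical* if the number of occurrences of each symbol in $x$ is within $n^{2/3}$ of $n/k$. The remaining points have measure at most $2k\exp(-2n^{1/3})$. At a typical point, the edges going up have total weight $n\sigma^2+O(n^{2/3})$, and so do the edges going down. There are at least $n/3$ edges of each kind.

We apply Lemma 3 below twice.

*First round.* Take $U=Q$ and $D=n^2/100$, and call the resulting sets $S_1,U_1$. A typical $x$ has at least $n^2/20$ points $x+e_i+e_j$, $i<j$, above it, and at least $n^2/20$ points $x-e_i-e_j$ below it.

Let $x\in U_1$ be typical. If $x\notin A$, then at least $n^2/25$ of the former points lie in $A$. If $x\in A$, then at least $n^2/25$ of the latter lie outside $A$. In either case, $x$ is an endpoint of at least $n^2/25$ increasing two-edge paths that contain a boundary edge.

A path has two endpoints, and an edge lies on at most $2n$ such paths. Thus $U_1$ has $O(n\cdot N\sqrt n/n^2)$ typical points, and
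$$|U_1|=O(N/\sqrt n).$$

*Second round.* Take $U=U_1$ and $D=n^{5/6}$, and call the resulting sets $S_2,U_2$. Let $x\in U_2$ be typical. If $x\notin A$, all but at most $D$ of its upward edges end in $A\setminus U_2$. If $x\in A$, all but at most $D$ of its downward edges end outside $A\cup U_2$.

In either case, we obtain boundary edges of total weight at least $n\sigma^2-O(n^{5/6})$ whose *only* endpoint in $U_2$ is $x$. These collections of edges are disjoint for different $x$. By (6),
$$\mu(U_2)\le\frac{\sigma\sqrt n\;\mathbb E[Z1_A]}{n\sigma^2-O(n^{5/6})}+2ke^{-2n^{1/3}}=\delta\,\mathbb E[Z1_A]+O(n^{-2/3}).$$

Set $\underline A=A\setminus U_2$ and $\overline A=A\cup U_2$. By Lemma 3(i), these sets are determined by $(S_1,A\cap S_1,S_2,A\cap S_2)$. For a suitable constant $C$, both $S_1$ and $S_2$ have at most $m=\lceil CNn^{-4/3}\rceil$ points. There are therefore at most
$$(2eN/m)^{2m}=\exp\big(O(Nn^{-4/3}\log n)\big)$$
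possibilities. Let $\mathcal F$ consist of all the resulting sets and their complements. ∎

**Lemma 3.** *Let $U\subseteq Q$ and $D\ge1$. To each up-set $A$ one can assign sets $S,U'\subseteq U$, with $|S|\le|U|/D$, such that:*

*(i) the pair $(U',A\setminus U')$ is determined by $U$, $D$, $A\setminus U$, $S$ and $A\cap S$;*

*(ii) for each $x\in U'$, all but at most $D$ of the points $y>x$ lie in $A\setminus U'$, and all but at most $D$ of the points $y<x$ lie outside $A\cup U'$.*

*Proof.* Start with $W=U$ and $S=\emptyset$. Perform either of the following operations for as long as one is possible.

- If some $x\in W\cap A$ has more than $D$ points of $W$ strictly above it, add $x$ to $S$ and delete all $y\ge x$ from $W$.
- If some $x\in W\setminus A$ has more than $D$ points of $W$ strictly below it, add $x$ to $S$ and delete all $y\le x$ from $W$.

Each operation deletes more than $D$ points, so $|S|\le|U|/D$. The final set $W$ is obtained from $U$ by removing the upward closure of $S\cap A$ and the downward closure of $S\setminus A$. The first closure is contained in $A$, and the second is disjoint from $A$. Hence the data in (i) determine $W$ and $A\setminus W$.

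Because the procedure has stopped and $A$ is an up-set, the following deductions are valid for $x\in W$.

- If more than $D$ points of $W$ lie strictly above $x$, or some point outside $W\cup A$ lies above $x$, then $x\notin A$.
- If more than $D$ points of $W$ lie strictly below $x$, or some point of $A\setminus W$ lies below $x$, then $x\in A$.

Their hypotheses depend only on $W$ and $A\setminus W$. Let $U'$ be the set of points of $W$ to which neither deduction applies. Then (i) and (ii) both hold. ∎

*Proof of Lemma 2.* Let $t=200(\log n)/n$. Starting from $x$, raise each coordinate that is below $k-1$ by one, independently with probability $t$. Let $V_+\varphi(x)$ be the expected value of $\varphi$ at the resulting point. Define $V_-$ in the same way by lowering coordinates. A monotone function lies pointwise between $V_-\varphi$ and $V_+\varphi$.

We have $\mathbb EV_+\varphi=\mathbb E[\varphi L]$, where $L(x)=\prod_i\ell(x_i)$, with $\ell(0)=1-t$, $\ell(k-1)=1+t$, and $\ell=1$ elsewhere. For $0\le j\le4$,
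$$\mathbb EL^j=1+\binom j2\frac{2nt^2}k+O(n^2t^4).$$
The first two terms cancel in the binomial expansion of $\mathbb E(L-1)^4$. Hence
$$\lambda:=\|L-1\|_4=O(t\sqrt n)=O(\log n/\sqrt n).$$
By Hölder's inequality, and by reflection for $V_-$, any $\varphi$ with $\|\varphi\|_2\le1$ satisfies
$$|\mathbb EV_\pm\varphi-\mathbb E\varphi|\le\lambda\,\mu(\varphi\ne0)^{1/4},\qquad|\mathbb E\varphi|\le\mu(\varphi\neq0)^{1/4}.\tag{7}$$

Now let $\varphi,\psi$ be as in the lemma. Choose $\underline\varphi,\overline\varphi\in\{V_-\varphi,V_+\varphi\}$ with $0\le\underline\varphi\le\varphi\le\overline\varphi$, and do the same for $\psi$. On the event of Lemma 4 below,
$$\mathbb E\underline\varphi\;\mathbb E\underline\psi-\frac1n\le\mathbb E[\varphi(X)\psi(\tau X)]\le\mathbb E\overline\varphi\;\mathbb E\overline\psi+\frac1n .$$
By (7), each of the two products of means differs from $\mathbb E\varphi\,\mathbb E\psi$ by at most $(2\lambda+\lambda^2)(\mu(\varphi\ne0)\mu(\psi\ne0))^{1/4}$. ∎

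**Lemma 4.** *With probability $1-o(1)$, for all $T,T'\in\{V_+,V_-\}$ and all functions $\varphi,\psi$ on $Q$,*
$$|\operatorname{Cov}_\tau(T\varphi,T'\psi)|\le n^{-1}\|\varphi\|_2\|\psi\|_2 .$$

*Proof.* Here $|\cdot|$ denotes the Euclidean norm of a vector, and $\|\cdot\|$ the operator norm of a matrix. We use the following inequality of Mackey, Jordan, Chen, Farrell and Tropp [13, Corollary 10.3]. Let $(H_{xy})$ be an $N\times N$ array of Hermitian $d\times d$ matrices with $\sum_{x,y}H_{xy}=0$ and $\|H_{xy}\|\le R$. Put $v=N^{-1}\|\sum_{x,y}H_{xy}^2\|$. Then, for a uniform permutation $\tau$ and $u>0$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_xH_{x,\tau x}\Big)\ge u\Big)\le d\exp\Big(-\frac{u^2}{12v+4\sqrt2\,Ru}\Big).\tag{8}$$

Fix $T,T'$, and write their rows as column vectors $b_x,b'_y$. Then $\operatorname{Cov}_\tau(T\varphi,T'\psi)=N^{-1}\varphi^{\mathsf T}M\psi$, where
$$M=\sum_xb_x(b'_{\tau x})^{\mathsf T}-\frac1N\sum_{x,y}b_x(b'_y)^{\mathsf T}.$$
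It suffices to show that $\|M\|\le1/n$ with probability $1-o(1)$.

The operator $V_+$ is the $n$th tensor power of its one-coordinate version. The latter sends $h\in\mathbb R^k$ to a vector of squared norm
$$|h|^2+2t\sum_{j<k-1}h_j(h_{j+1}-h_j)+t^2\sum_{j<k-1}(h_{j+1}-h_j)^2\le\Big(1+\frac t2+4t^2\Big)|h|^2,$$
because $h_j(h_{j+1}-h_j)\le h_{j+1}^2/4$. Also, the row of $V_+$ indexed by $x$ has squared norm $(1-2t+2t^2)^{\#\{i:\,x_i\ne k-1\}}$. The reflected statements hold for $V_-$. Therefore
$$\|T\|^2=O(n^{100}),\qquad\frac1N\sum_x|b_x|^2\le(1-t+t^2)^n=O(n^{-200}),\tag{9}$$
and the same bounds hold for $T'$.

Let $\mathcal C$ be the set of points that differ from the top point, or from the bottom point, in fewer than $n/50$ coordinates. Then
$$|\mathcal C|\le2(50ek)^{n/50}\le N^{1/4}.$$
So $\tau(\mathcal C)\cap\mathcal C=\emptyset$ with probability at least $1-N^{-1/2}$. All rows have norm at most one, and rows indexed outside $\mathcal C$ have norm $O(n^{-4})$.

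Put $B_{xy}=b_x(b'_y)^{\mathsf T}$ for $(x,y)\notin\mathcal C\times\mathcal C$, and $B_{xy}=0$ otherwise. Let $\bar B=N^{-2}\sum_{x,y}B_{xy}$. When $\tau(\mathcal C)\cap\mathcal C=\emptyset$,
$$\Big\|M-\sum_x(B_{x,\tau x}-\bar B)\Big\|\le\frac{|\mathcal C|^2}N\le N^{-1/2}.\tag{10}$$

Apply (8) to the matrices
$$H_{xy}=\begin{pmatrix}0&B_{xy}-\bar B\\(B_{xy}-\bar B)^{\mathsf T}&0\end{pmatrix}.$$
Here $d=2N$ and $R=O(n^{-4})$. In the positive semidefinite order,
$$\frac1N\sum_{x,y}(B_{xy}-\bar B)(B_{xy}-\bar B)^{\mathsf T}\preceq\frac1N\sum_{x,y}B_{xy}B_{xy}^{\mathsf T}\preceq\Big(\frac1N\sum_y|b'_y|^2\Big)T^{\mathsf T}T .$$
The other diagonal block of $N^{-1}\sum H_{xy}^2$ is bounded in the same way. Thus $v=O(n^{-100})$ by (9).

With $u=1/(2n)$, inequality (8) shows that $\|\sum_x(B_{x,\tau x}-\bar B)\|<1/(2n)$, except with probability $2k^n\exp(-\Omega(n^3))=o(1)$. Together with (10), this gives $\|M\|\le1/n$. A union bound over the four choices of $T,T'$ finishes the proof. ∎

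## 4 CMC, tensorization and block maps

The tensorization theorem [4, Theorem 1] concerns independent pairs of variables in partially ordered sets. It states that, under the product orders, the positive part of the CMC of the combined pair is the maximum of the positive parts of the individual CMCs.

Let $\tau$ be a bijection of $\{0,\dots,k-1\}^m$, and let $\tau^{\otimes l}$ apply it to each of $l$ blocks. Using tensorization for both orders on the output gives
$$\rho^*(\tau^{\otimes l})=\rho^*(\tau)\qquad\text{for all }l.$$
Let $m(\varepsilon)$ be the least block length for which some $\tau$ makes this quantity at most $\varepsilon$. For each $m$ there are finitely many bijections, each with $\rho^*>0$, so $m(\varepsilon)\to\infty$ as $\varepsilon\to0$. Equation (1) now yields
$$m(\varepsilon)=(1+o(1))\,\frac{3\big(1+\sqrt{2/\pi}\big)^2}{(k^2-1)\,\varepsilon^2}.$$

**Example 3.** There is a permutation of binary blocks of length $(1+\sqrt{2/\pi})^2\varepsilon^{-2}(1+o(1))\approx3.23\,\varepsilon^{-2}$ with the following property. Let $X$ be uniform on any number of blocks, and obtain $Y$ by applying this permutation to each block. Then all balanced increasing Boolean functions $f,g$ satisfy
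$$\Big|\mathbb P\big(f(X)\ne g(Y)\big)-\frac12\Big|\le\frac\varepsilon2 .$$
For the cyclic shift, [4, Example 3] bounds this probability away from zero. Here it is as close to its value under independence as we wish, although $Y$ still determines $X$.

Our proof does not exhibit an explicit bijection attaining the constant in (1). Finding one remains open.
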